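\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Strong Uniform Consistency of the Frequency Polygon for Stable Non-Anticipative Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}. We give a short, self-contained proof of Lardjane's theorem on the almost sure uniform convergence of the frequency polygon, with rate $(n^{-1}\log n)^{1/3}$, for non-anticipative processes that are 2-stable in Wu's sense. The proof applies one exponential inequality to the bin counts and handles the dependence with the ergodic theorem. It only needs the density of the innovations to be Lipschitz, rather than in the Sobolev space $H^2$.

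\section{Introduction}

The frequency polygon is the piecewise linear interpolation of a histogram. It is a continuous density estimator that can be computed from the bin counts alone. Scott \cite{Scott} studied it for independent data, and Carbon, Garel and Tran \cite{CGT} proved its uniform consistency under strong mixing. Lardjane \cite[Theorem 3]{Lardjane} replaced mixing by the summability of Wu's physical dependence measures \cite{Wu05}, and obtained strong uniform consistency together with the rate $(n^{-1}\log n)^{1/3}$.

The proof in \cite{Lardjane}, which is the only one we know, is a reduction to Wu's bound on the oscillations of the empirical process \cite[Theorems 2.1 and 2.2]{Wu06}. That bound, which also covers more general models, is proved by splitting the empirical process into a martingale and its compensator. The martingale is treated with Freedman's inequality and a discretization. The compensator needs a second, longer argument. It is expanded into an infinite series of martingales, and its derivative is bounded by combining Doob's maximal inequality, Parseval's identity, a Sobolev inequality and dyadic blocking. This is where the $H^2$ assumption is used.

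We show that the splitting, and with it the whole second argument, can be dropped. The number of observations in a bin of width $b$ is a function of independent innovations, so it satisfies an exponential inequality with a \emph{random} variance term $V$. An innovation acts on the count in two ways. It can move the current observation into or out of the bin, which contributes $O(nb)$ to $V$. It also shifts the conditional means of later observations, which contributes only $b^2$ times an ergodic sum that is the same for all bins. This second contribution is $O(nb^2)$ almost surely, hence negligible, and a union bound over the bins ends the proof.

The exponential inequality (Lemma \ref{exp}) is not new. It is the inequality of Bercu and Touati \cite[Lemma B.1]{BT}, which extends one of de la Pe\~na \cite{Pena}, applied to a Doob martingale. Kuzborskij and Szepesv\'ari \cite[Lemma 1]{KS} give a closely related version of Efron--Stein type. We include its short proof. The coupling, and the smoothing of an indicator by integrating out the last innovation, are taken from Wu \cite{Wu05,Wu06}. Our contribution is the pathwise bound on $V$ (Lemma \ref{var}) and its use in place of the oscillation theorem. Apart from elementary inequalities, we rely only on the Borel--Cantelli lemma, the backward martingale theorem with Kolmogorov's zero-one law, and Birkhoff's ergodic theorem.

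\medskip
\noindent{\bf Notation.} We write $\|\cdot\|_\infty$ for the supremum norm on $\R$ and $\|\cdot\|_2$ for the norm of $L^2(\Prob)$. Relations between random variables are understood almost surely.

\section{Model and assumptions}

Let $\eps'$ and $\eps_j$, $j\in\Z$, be i.i.d.\ centered random variables with variance $\sigma^2\in(0,\infty)$, and put $\xi_j=(\dots,\eps_{j-1},\eps_j)$. Given a measurable function $\mu$, we consider the stationary process
$$
X_i=Y_i+\eps_i,\qquad Y_i=\mu(\xi_{i-1}),\qquad i\in\Z .
$$
If $Z$ is a function of $(\eps_i)_{i\in\Z}$, then $Z^{(j)}$ denotes the same function evaluated with $\eps_j$ replaced by $\eps'$. We abbreviate
$$
\E_j=\E[\,\cdot\mid\xi_j],\qquad \E_j'=\E[\,\cdot\mid\xi_j,\eps'].
$$
The assumptions of \cite{Lardjane} are the following.
\begin{itemize}
\item[$\mathcal A_1$:] $\E Y_0^2<\infty$.
\item[$\mathcal A_2$:] $\Delta=\sum_{k\ge1}\delta_k<\infty$, where $\delta_k^2=\operatorname{Var}(X_k-X_k^{(0)})$.
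\item[$\mathcal A_3$:] $\eps_0$ has a density $f_\eps$ in $H^2(\R)$.
\end{itemize}
For $i>j$, the difference $X_i-X_i^{(j)}=Y_i-Y_i^{(j)}$ is centered, so by stationarity
\begin{equation}\label{delta}
\|Y_i-Y_i^{(j)}\|_2=\delta_{i-j}.
\end{equation}
Functions in $H^1(\R)$ are bounded, so $\mathcal A_3$ makes $f_\eps'$ bounded. It therefore implies the next condition, which is all we use.
\begin{itemize}
\item[$\mathcal A_3'$:] $\eps_0$ has a density $f_\eps$ that is Lipschitz, with constant $L$.
\end{itemize}
Under $\mathcal A_3'$ the number $c=\|f_\eps\|_\infty$ is finite: a triangle of area $f_\eps(x)^2/L$ lies under the graph of $f_\eps$ around each $x$, so $c\le\sqrt L$. The marginal density of the process is $f(x)=\E f_\eps(x-Y_0)$. It is also $L$-Lipschitz and bounded by $c$.

\section{The frequency polygon}

Given a bin width $b_n>0$, the \emph{bins} are the intervals $I_k=(kb_n,(k+1)b_n]$, $k\in\Z$. For an interval $I$, let $N_n(I)=\sum_{i=1}^n\ind_I(X_i)$. The frequency polygon is defined, for $x\in((k-\frac12)b_n,(k+\frac12)b_n]$, by
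$$
g_n(x)=\Big(\frac12+k-\frac{x}{b_n}\Big)\frac{N_n(I_{k-1})}{nb_n}
+\Big(\frac12-k+\frac{x}{b_n}\Big)\frac{N_n(I_k)}{nb_n}.
$$

\begin{proposition}\label{det}
Under $\mathcal A_3'$,
$$
\|g_n-f\|_\infty\le\sup_{k\in\Z}\frac{|N_n(I_k)-\E N_n(I_k)|}{nb_n}+\frac32Lb_n .
$$
\end{proposition}

\noindent{\bf Proof}. The value $g_n(x)$ is a convex combination of $N_n(I)/(nb_n)$ for two bins $I$, all of whose points are within $3b_n/2$ of $x$. For such a bin, $\E N_n(I)/(nb_n)$ is the average of $f$ over $I$, so it differs from $f(x)$ by at most $3Lb_n/2$. $\square$

\section{Strong uniform consistency}

It remains to bound the deviations of the bin counts. For a bounded measurable function $Z$ of $\xi_n$, define
$$
D_j=\E_j'[Z-Z^{(j)}]\quad(j\le n),\qquad V(Z)=\sum_{j=-\infty}^n\E_j[D_j^2].
$$

\begin{lemma}\label{exp}
For every real $\lambda\neq0$,
$$
\E\exp\Big(\lambda(Z-\E Z)-\frac{\lambda^2}{2}V(Z)\Big)\le1 .
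$$
\end{lemma}

\noindent{\bf Proof}. Integrating out $\eps_{j+1},\dots,\eps_n$ gives a function $h_j$ such that $\E_jZ=h_j(\xi_{j-1},\eps_j)$ and
$$
D_j=h_j(\xi_{j-1},\eps_j)-h_j(\xi_{j-1},\eps').
$$
Hence $\E_jD_j=\E_jZ-\E_{j-1}Z$, and the law of $D_j$ given $\xi_{j-1}$ is symmetric. Put $U_j=\exp(\lambda\E_jD_j-\frac{\lambda^2}2\E_j[D_j^2])$, a function of $\xi_j$. By Jensen's inequality, symmetry and $\cosh u\le e^{u^2/2}$,
$$
\E_{j-1}U_j\le\E_{j-1}\big[e^{\lambda D_j-\lambda^2D_j^2/2}\big]
=\E_{j-1}\big[\cosh(\lambda D_j)\,e^{-\lambda^2D_j^2/2}\big]\le1 .
$$
So for every $m<n$ the product
$$
U_{m+1}\cdots U_n=\exp\Big(\lambda(Z-\E_mZ)-\frac{\lambda^2}2\sum_{j=m+1}^n\E_j[D_j^2]\Big)
$$
has expectation at most $1$. As $m\to-\infty$, we have $\E_mZ\to\E Z$ almost surely, by the backward martingale theorem and the zero-one law. Fatou's lemma concludes the proof. $\square$

\medskip
The dependence will enter only through the random variables
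$$
W_i=\sum_{j<i}\frac{\E_j\big[(Y_i-Y_i^{(j)})^2\big]}{\delta_{i-j}} .
$$
Here and below we omit the terms with $\delta_{i-j}=0$, for which $Y_i=Y_i^{(j)}$ by (\ref{delta}). The variable $W_i$ is a measurable function of $\xi_{i-1}$, the same function for every $i$, and $\E W_i=\Delta$ by (\ref{delta}). Under $\mathcal A_1$ and $\mathcal A_2$, the ergodic theorem therefore gives
\begin{equation}\label{erg}
\overline W_n=\frac1n\sum_{i=1}^nW_i\longrightarrow\Delta\qquad\text{almost surely}.
\end{equation}

\begin{lemma}\label{var}
Assume $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3'$. For every interval $I$ of length $b$,
$$
\tfrac12V(N_n(I))\le N_n(I)+cnb+L^2\Delta\,nb^2\,\overline W_n .
$$
\end{lemma}

\noindent{\bf Proof}. The function $q(y)=\Prob(y+\eps_0\in I)=\int_If_\eps(x-y)\,dx$ is bounded by $cb$ and is $Lb$-Lipschitz. Fix $j\le n$. With $Z=N_n(I)$,
$$
D_j=\sum_{i=1}^n\E_j'\big[\ind_I(X_i)-\ind_I(X_i^{(j)})\big].
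$$
The terms with $i<j$ vanish. The term with $i=j$ is $a_j=\ind_I(X_j)-\ind_I(Y_j+\eps')$ if $j\ge1$; for $j\le0$ there is no such term and we put $a_j=0$. If $i>j$, then $\eps_i$ is independent of $(\xi_{i-1},\eps')$, and integrating it out turns the $i$-th term into $\E_j'[q(Y_i)-q(Y_i^{(j)})]$. Thus
$$
|D_j|\le|a_j|+Lb\sum_{\substack{1\le i\le n\\ i>j}}\E_j'\big|Y_i-Y_i^{(j)}\big| .
$$
We square this using $\frac12(u+v)^2\le u^2+v^2$, and apply to the sum the Cauchy--Schwarz inequality with the weights $\delta_{i-j}$, whose total is at most $\Delta$. Jensen's inequality for $\E_j'$ then gives
$$
\tfrac12\E_j[D_j^2]\le\E_j[a_j^2]+L^2b^2\Delta\sum_{\substack{1\le i\le n\\ i>j}}\frac{\E_j\big[(Y_i-Y_i^{(j)})^2\big]}{\delta_{i-j}} .
$$
For $1\le j\le n$ we have $\E_j[a_j^2]\le\ind_I(X_j)+q(Y_j)\le\ind_I(X_j)+cb$. Summing over $j\le n$ and exchanging the two sums proves the lemma. $\square$

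\medskip
Since $\mathcal A_3$ implies $\mathcal A_3'$, the following statement contains \cite[Theorem 3]{Lardjane}.

\begin{theorem}\label{main}
Assume $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3'$. If $b_n\to0$ and $nb_n/\log n\to\infty$, then almost surely
$$
\|g_n-f\|_\infty\le\big(4+2c+o(1)\big)\sqrt{\frac{\log n}{nb_n}}+\frac32Lb_n\longrightarrow0 .
$$
In particular, if $b_n=(n^{-1}\log n)^{1/3}$, then almost surely
$$
\|g_n-f\|_\infty=O\big((n^{-1}\log n)^{1/3}\big).
$$
\end{theorem}

\noindent{\bf Proof}. Put $r_n=(\log n/(nb_n))^{1/2}$, so that $r_n\to0$ and $(\log n)/r_n=r_nnb_n$. For a bin $I$, write $N=N_n(I)$. Lemma \ref{exp} with $\lambda=\pm r_n$ and Markov's inequality give
$$
\Prob\Big(r_n|N-\E N|>4\log n+\frac{r_n^2}2V(N)\Big)\le2n^{-4}.
$$
For large $n$ we have $b_n\ge1/n$, so at most $2n^2+2$ bins meet $[-n,n]$. By the Borel--Cantelli lemma and Lemma \ref{var}, almost surely, for all large $n$ and all these bins,
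$$
|N-\E N|\le r_nN+r_nnb_n\big(4+c+L^2\Delta\,b_n\overline W_n\big).
$$
Since $N\le|N-\E N|+cnb_n$, it follows that
\begin{equation}\label{key}
(1-r_n)\,|N-\E N|\le r_nnb_n\big(4+2c+L^2\Delta\,b_n\overline W_n\big).
\end{equation}

Now consider the bins that do not meet $[-n,n]$. Since $\sum_{i\ge1}\Prob(|X_i|>i)\le\E|X_0|<\infty$, almost surely $\max_{i\le n}|X_i|\le n$ for all large $n$, the maximum being over the sample. All these bins are then empty, so
$$
|N-\E N|=\E N\le n\,\Prob(|X_0|>n)\le\E|X_0| .
$$
As $r_nnb_n\to\infty$, they too satisfy (\ref{key}) for all large $n$.

By (\ref{erg}), $b_n\overline W_n\to0$ almost surely. Inserting (\ref{key}) in Proposition \ref{det} gives the first assertion. The second follows because $r_n=b_n$ when $b_n=(n^{-1}\log n)^{1/3}$. $\square$

\section{Examples}

The models below are those considered in \cite{Lardjane,Wu06}. Theorem \ref{main} applies to them for any centered, square integrable noise with a Lipschitz density. This includes Laplace and triangular noise. These do not satisfy $\mathcal A_3$, because the derivatives of their densities have jumps.

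\subsection{Linear and ARMA models}

Let $X_i=m+\eps_i+\sum_{k\ge1}\alpha_k\eps_{i-k}$ with $\sum_k|\alpha_k|<\infty$. Then $Y_0$ is square integrable and $\delta_k=\sqrt2\,\sigma|\alpha_k|$, so $\mathcal A_1$ and $\mathcal A_2$ hold. Causal ARMA processes are of this form, with geometrically decaying coefficients.

\subsection{Nonlinear autoregressive models}

Let $X_i=\phi(X_{i-1})+\eps_i$, where $\phi$ is Lipschitz with constant $\rho<1$. Starting the recursion from $0$ at the times $i-k$ and $i-k-1$ gives two values at time $i$ whose $L^2$ distance is at most $\rho^k\|\phi(0)+\eps_0\|_2$. These values therefore converge as $k\to\infty$ to a square integrable stationary solution that is a function of $\xi_i$, and $\mathcal A_1$ holds. Moreover $|X_k-X_k^{(0)}|\le\rho^k|\eps_0-\eps'|$, which gives $\mathcal A_2$. An example is the threshold model $\phi(x)=\alpha\max(x,0)+\beta\min(x,0)$ with $|\alpha|,|\beta|<1$.

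\end{document}
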